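# An Approximate Max-Flow Min-Cut Theorem for District Heating Systems with Storage at Every Node, Attained by Decentralized Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pressure limits restrict how much hot water a district heating network can transport. We determine how far storage relaxes this restriction for networks of $n$ nodes with rigid pipes, quadratic friction, reversible flows, and a tank and a bounded pressure actuator at every node. Demand is measured as a fraction of the min-cut bound, which no control can exceed. If flows must settle to constants, the largest fraction that can be served on every network is $(n-1)^{-1/2}$. We prove that it is $(\Lambda+o(1))/\ln n$ if pressures may oscillate, where $0.65<\Lambda<1.19$. A decentralized controller that reads only the local tank level and a common clock attains this asymptotic value, also under time-varying demand, provided the tanks exceed a size polynomial in $n$. With communication, a fraction independent of $n$ is served on simple planar networks, with tank sizes independent of $n$. On trees, the best such fraction is $0.2071$ to four decimals.

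## I. Introduction

District heating (DH) systems are expected to rely increasingly on dispersed heat sources and thermal storage [1]. Moving water between these units takes pressure, and the admissible pressures lie in a fixed band. Friction losses add up along a route, so a large network can exhaust this band while each pipe carries far less than it could in isolation. Tanks are normally used to smooth demand peaks. Here we ask whether they can also raise the *average* demand that a network can serve, and whether local controllers can realize the gain.

Decentralized pressure regulation for a single producer was studied in [2], [3]. Machado, Cucuzzella, Pronk and Scherpen [4] regulate flows and tank volumes for multiple producers under unknown quadratic friction. They use one pump per independent flow, bound the inputs only in simulation, and leave standalone tanks to future work. Temperature control was added in [5], and a passivity framework for meshed networks was developed in [6]. Limited capacity is treated in [7] for anti-windup control and in [8] for stationary optimization. All these works concern operation at, or convergence to, a steady state. Networks with a tank at every node are considered in [9], [10], but with friction neglected and pipe flows assigned directly. Feasibility is then decided by the classical cut condition [11].

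In this paper we keep the pipe model of [4], place a tank at every node, and allow no pump or valve inside the distribution network. The inputs are the nodal pressures, confined to a band, and flows may reverse. We prove the following.

- Operation at constant flows guarantees exactly the fraction $(n-1)^{-1/2}$ of the cut bound (Proposition 1).
- With large enough tanks, a controller without communication serves the fraction $(\Lambda-o(1))/\ln n$ on every network and brings the volumes into a band around their setpoints (Theorem 1).
- No control, even with full knowledge and arbitrarily large tanks, guarantees more than $(\Lambda+o(1))/\ln n$ on all networks, parallel pipes being allowed (Theorem 2).
- On trees and simple planar networks, a coordinated controller serves a fraction independent of $n$ (Theorem 3 and Corollary 1).

Several ideas have precedents. Rectification of oscillations by a nonlinearity underlies valveless pumps [12] and ratchets [13]. Moving material from fuller to emptier buffers is the backpressure principle [14], [15], and bounding the content of node sets in terms of their size appears in [16]. A related logarithmic gap, between orderings and cuts of directed graphs, was obtained by Fourier methods in [17]. To our knowledge, the capacity theorem and the controller are new.

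**Notation:** $\mathbf 1$ is the vector of ones, and $x(S)=\sum_{i\in S}x_i$. The function $\phi(v)=\operatorname{sign}(v)\sqrt{|v|}$ is the inverse of $z\mapsto|z|z$. The average of a signal $f$ over $[0,t]$ is $\langle f\rangle_t$. The residue of $a$ modulo $7$ in $\{0,\dots,6\}$ is $[a]_7$.

## II. Background and problem formulation

### A. System model

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected graph with $n\ge2$ nodes and no self-loops. Parallel edges are allowed. Edges are oriented arbitrarily, and the incidence matrix $\mathcal B$ has entry $-1$ at the tail and $+1$ at the head of each edge.

**Assumption 1.**

- **(a)** Each edge, called a pipe, consists of identical supply and return lines that carry opposite flows and contain no pump or valve.
- **(b)** Each node has a stratified tank, connected to both layers by a station that passes water in either direction and imposes the local supply-to-return pressure difference.
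- **(c)** At node $i$ this difference is $p_{\min}+Hu_i$, where $H>0$ and the input $u_i(t)\in[0,1]$ is measurable.

Let $V_i$ be the hot volume of tank $i$. Let $d_i$ be the net injection of hot water by the producers and consumers at that node, so $d_i=0$ for a standalone tank. We take $\mathbf 1^\top d=0$; see Remark 2 for temporary imbalances. Adding the momentum balances [4] of the two lines of a pipe $e$ from $i$ to $j$, and balancing volumes, gives

$$
J_e\dot q_e=-\theta_e|q_e|q_e+H(u_i-u_j),\qquad \dot V=\mathcal Bq+d, \tag{1}
$$

with $J_e,\theta_e>0$. Define the capacity $c_e=\sqrt{H/\theta_e}$, the time constant $\tau_e=J_ec_e/H$ and the normalized flow $z_e=q_e/c_e$. Then

$$
\tau_e\dot z_e=u_i-u_j-|z_e|z_e. \tag{2}
$$

The interval $[-1,1]$ is invariant for (2), and we assume throughout that $|z_e(0)|\le1$. We will use the inequality

$$
\big||a|a-|b|b\big|\ge\tfrac12|a-b|^2,\qquad a,b\in\mathbb R, \tag{3}
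$$

which follows by treating equal and opposite signs separately.

### B. Problem formulation

Let $C(S)$ be the total capacity of the pipes with exactly one end in $S$. The *load* of an injection is

$$
\ell(d)=\max_{\emptyset\ne S\ne\mathcal N}\frac{|d(S)|}{C(S)}. \tag{4}
$$

By Gale's theorem [11], $\ell(d)\le\gamma$ if and only if $\mathcal Bq+d=0$ for some $q$ with $|q_e|\le\gamma c_e$ for all $e$.

A constant injection is *sustainable* if (1) has a solution with bounded $V$ for some input. Let $\gamma_n$ be the supremum of all $\gamma$ such that, on every network with $n$ nodes, every constant injection of load at most $\gamma$ is sustainable. Our objectives are to determine $\gamma_n$ for large $n$ and to attain it by decentralized feedback.

We first record the elementary bounds.

**Proposition 1.**

(i) A sustainable injection has load at most $1$.

(ii) Every constant injection of load at most $(n-1)^{-1/2}$ is sustained by an equilibrium of (1).

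(iii) Consider a line of $n-1$ pipes of equal capacity $c$, with $\ell c\ge0$ injected at one end and withdrawn at the other. If this injection, of load $\ell$, is sustainable, then

$$
\ell\le\frac{\sqrt2-1}{2}+\frac{\sqrt2+1}{2(n-1)}. \tag{5}
$$

If it is sustained by flows that converge, or that are always directed towards the withdrawal, then $\ell\le(n-1)^{-1/2}$.

*Proof.* (i) This follows from $|\dot V(S)-d(S)|\le C(S)$.

(ii) Minimize $\frac13\sum_e\theta_e|q_e|^3$ subject to $\mathcal Bq+d=0$. The Lagrange multipliers give $u\in\mathbb R^n$ with $|z_e|z_e=u_i-u_j$ on every pipe. Order the nodes so that $u_1\ge\dots\ge u_n$, and let $S=\{1,\dots,k\}$. Each pipe of this cut carries at least $c_e\sqrt{u_k-u_{k+1}}$ out of $S$, and the total outflow is $d(S)$. Hence $u_k-u_{k+1}\le\ell(d)^2$ and $u_1-u_n\le1$. A common shift places $u$ in $[0,1]^n$.

(iii) Orient the pipes towards the withdrawal. Boundedness of $V$ gives $\langle z_e\rangle_t\to\ell$ for each $e$. Summing (2) along the line gives

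$$
\sum_e\langle|z_e|z_e\rangle_t\le1+o(1).
$$

On $[-1,1]$ we have $z\le\frac{\sqrt2-1}{2}+\frac{\sqrt2+1}{2}|z|z$. For $z\ge0$ this is a completed square, and for $z\le0$ it suffices by convexity to check the endpoints. Averaging yields (5). If $z_e$ converges or is nonnegative, then $\liminf_t\langle|z_e|z_e\rangle_t\ge\ell^2$, so $(n-1)\ell^2\le1$. ∎

**Remark 1.** With linear friction, averaging a bounded solution in time would give an equilibrium with the same injection. Any gain over constant flows must therefore come from the nonlinearity.

## III. Volume regulation controller

Since $\phi$ is concave on $[0,1]$, a small pressure difference applied for a long time moves more water than a large one applied briefly with the same integral. We make every node play the same asymmetric waveform, with a phase determined by its tank level. First we bound the effect of inertia.

**Proposition 2.** Let $e$ be a pipe from $i$ to $j$. If $v=u_i-u_j$ is piecewise constant with at most $P$ pieces on an interval of length $T$, then on that interval

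$$
\frac1T\int|z_e-\phi(v)|\,dt\le2\sqrt{P\tau_e/T}.
$$

*Proof.* On each piece, $\eta=|z_e-\phi(v)|$ starts in $[0,2]$ and satisfies $\tau_e\dot\eta\le-\eta^2/2$ by (2) and (3). After a time $t$ it is thus at most $2/(1+t/\tau_e)$. Its integral over a piece of length $h$ is at most $2\tau_e\ln(1+h/\tau_e)\le2\sqrt{\tau_eh}$. Sum over the pieces and apply the Cauchy–Schwarz inequality. ∎

A *waveform with $p$ steps* is a $1$-periodic function $g:\mathbb R\to[0,1]$ that is constant on each interval $[k/p,(k+1)/p)$. Neglecting inertia, a phase lead $x$ produces the mean normalized flow

$$
\Gamma_g(x)=\int_0^1\phi\big(g(y+x)-g(y)\big)\,dy. \tag{6}
$$

This function is odd, $1$-periodic, bounded by $1$, and affine between consecutive multiples of $1/p$. In particular, it is $2p$-Lipschitz, has zero mean, and vanishes at $0$ and $1/2$. We can therefore define

$$
\Lambda(g)=\int_0^\infty\frac{\Gamma_g(x)}{x}\,dx=\int_0^{1/2}\pi\cot(\pi x)\,\Gamma_g(x)\,dx,\qquad \Lambda=\sup_g\Lambda(g). \tag{7}
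$$

The first integral converges as an improper integral. The second form follows from the partial fraction expansion of the cotangent. The supremum is over waveforms with any number of steps.

**Proposition 3.** $0.65<\Lambda\le\frac23\sqrt\pi<1.19$.

*Proof.* Let $p$ be even and $g(y)=\lfloor py\rfloor/(p-1)$ on $[0,1)$. At the points $k/p\in[0,1]$, $\Gamma_g$ equals $\sqrt{p/(p-1)}$ times

$$
\Gamma_\infty(x)=(1-x)\sqrt x-x\sqrt{1-x}.
$$

With $s=\sqrt{1-x}-\sqrt x$ we have $\Gamma_\infty=s(1-s^2)/2$, so $0\le\Gamma_\infty\le1/(3\sqrt3)$ on $[0,1/2]$. On $(0,1/2]$, the function $(1-\pi x\cot\pi x)/x^2=\sum_{k\ge1}2/(k^2-x^2)$ increases to $4$, so $\pi\cot\pi x\ge1/x-4x$. Letting $p\to\infty$, Fatou's lemma gives

$$
\Lambda\ge\int_0^{1/2}\Big(\frac1x-4x\Big)\Gamma_\infty(x)\,dx\ge\sqrt2-\frac23-\frac1{6\sqrt3}>0.65.
$$

For the upper bound, take any waveform $g$ and use the identity

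$$
\phi(v)=\frac1{\sqrt{2\pi}}\int_0^\infty\sin(\omega v)\,\omega^{-3/2}\,d\omega.
$$

For fixed $\omega$, let $h_k$ be the Fourier coefficients of $h=e^{\mathrm i\omega g}$. Then

$$
G_\omega(x):=\int_0^1\sin\big(\omega(g(y+x)-g(y))\big)\,dy=\sum_{k\in\mathbb Z}|h_k|^2\sin(2\pi kx).
$$

We have $\int_0^{1/2}\pi\cot(\pi x)\sin(2\pi kx)\,dx=\frac\pi2\operatorname{sign}k$. Termwise integration is legitimate because $h_k=O(1/|k|)$. Hence

$$
\int_0^{1/2}\pi\cot(\pi x)\,G_\omega(x)\,dx\le\frac\pi2\sum_{k\ne0}|h_k|^2\le\frac\pi2\min\{1,\omega^2/4\},
$$

where we used $|h|=1$ and $|h-e^{\mathrm i\omega/2}|\le\omega/2$. Since $|G_\omega(x)|\le px\min\{1,\omega\}$, Fubini's theorem applies and gives

$$
\Lambda(g)\le\frac{\pi}{2\sqrt{2\pi}}\int_0^\infty\min\{1,\omega^2/4\}\,\omega^{-3/2}\,d\omega=\tfrac23\sqrt\pi. \qquad ∎
$$

We now define the controller. Fix $0<\lambda<\Lambda$ and a waveform $g$ with $p$ steps and $\Lambda(g)>\lambda$. Put $\varepsilon=(\Lambda(g)-\lambda)/4$. Choose $\kappa\ge\max\{2,\;2p/\varepsilon,\;4(2p+1)/\varepsilon^2\}$ so large that

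$$
\int_a^b\frac{\Gamma_g(x)}x\,dx\ge\Lambda(g)-\varepsilon\qquad\text{whenever }0<a\le1/\kappa,\ b\ge\kappa. \tag{8}
$$

These choices depend only on $\lambda$.

Let $\bar\tau\ge\max_e\tau_e$ and $\bar C\ge\max_iC(\{i\})$. Let $0<\rho\le R$ be the desired final and the admissible initial volume error. Set

$$
M=\frac{4nR}{\rho},\qquad L=\ln(\kappa^2M),\qquad K=\lceil\kappa^2ML^2\rceil,\qquad T=\kappa KL^2\bar\tau. \tag{9}
$$

Divide time into frames of length $T$, and each frame into $K$ equal parts. At the start of a frame, node $i$ takes a measurement $\hat x_i$ of its volume error $x_i=V_i-V_i^\star$. During part $k=1,\dots,K$ it applies

$$
u_i(t)=g\big(s_k\hat x_i+Kt/T\big),\qquad s_k=\frac{e^{kL/K}}{4\kappa R}. \tag{10}
$$

A node does not know the levels of its neighbors. The sweep of the gain $s_k$ makes the same signal work for all level differences in a wide range.

**Proposition 4.** If $\xi=\hat x_i-\hat x_j\in[\rho/n,4R]$, then during the frame every pipe $e$ joining $i$ and $j$ carries a net volume of at least $c_eT(\lambda+\varepsilon)/L$ from $i$ to $j$.

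*Proof.* Orient $e$ from $i$ to $j$. In each part, $Kt/T$ runs through an interval of length one. The frame average of $\phi(u_i-u_j)$ is therefore $K^{-1}\sum_k\Gamma_g(s_k\xi)$. This is a Riemann sum for

$$
\frac1L\int_0^L\Gamma_g(ae^r)\,dr=\frac1L\int_a^b\frac{\Gamma_g(x)}x\,dx,\qquad a=\frac{\xi}{4\kappa R},\quad b=\frac{\kappa n\xi}{\rho}.
$$

Here $a\le1/\kappa$ and $\kappa\le b\le\kappa M$, so by (8) this expression is at least $(\Lambda(g)-\varepsilon)/L$.

The integrand is $2p\kappa M$-Lipschitz in $r$, so the Riemann sum errs by at most $2p\kappa ML/K\le\varepsilon/L$. Moreover, $u_i-u_j$ has at most $(2p+1)K$ constant pieces. By Proposition 2, the averages of $z_e$ and $\phi(u_i-u_j)$ differ by at most $2\sqrt{(2p+1)K\bar\tau/T}\le\varepsilon/L$. The claim follows from $\Lambda(g)-3\varepsilon=\lambda+\varepsilon$. ∎

**Theorem 1.** Consider (1) in closed loop with (10). Suppose that $\rho\ge8n\bar CT$, that the measurement errors are at most $\rho/(4n)$, and that

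$$
\mathbf 1^\top V(0)=\mathbf 1^\top V^\star,\qquad\|V(0)-V^\star\|_\infty\le R.
$$

Let $d(t)$ be any measurable injection with $\mathbf 1^\top d(t)=0$ and $\ell(d(t))\le\lambda/L$ for all $t$. Then $\|V(t)-V^\star\|_\infty\le2R$ for all $t\ge0$, and $\|V(t)-V^\star\|_\infty\le\rho$ after a finite time.

*Proof.* The error satisfies $\mathbf 1^\top x=0$ at all times. On this subspace define

$$
W(x)=\max_{\emptyset\ne S\ne\mathcal N}\frac{x(S)}{h(|S|)},\qquad h(k)=k(n-k).
$$

Using singletons and their complements, and the bound $x(S)\le\min\{|S|,n-|S|\}\|x\|_\infty$, we obtain

$$
\frac{\|x\|_\infty}{n-1}\le W(x)\le\frac{2\|x\|_\infty}{n}. \tag{11}
$$

The inequality $x(S)\le W(x)h(|S|)$ holds for every $S$, including $\emptyset$ and $\mathcal N$. Let $S$ attain the maximum, let $k=|S|$, and take $i\in S$, $j\notin S$. Comparing $S$ with $S\setminus\{i\}$ and with $S\cup\{j\}$ gives

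$$
x_i-x_j\ge W(x)\big(2h(k)-h(k-1)-h(k+1)\big)=2W(x). \tag{12}
$$

Put $\delta=\rho/n$. Since $\lambda/L\le1$, we have $|\dot x_i|\le2\bar C$. Each $x_i$ therefore moves by at most $\delta/4$ during a frame. Let $x$ and $x^+$ be the errors at the start and the end of a frame. We claim that if $W(x)\le2R/n$, then

$$
W(x^+)\le\max\{\delta,\;W(x)-\mu\},\qquad\mu=\frac{4\varepsilon T\min_ec_e}{Ln^2}>0. \tag{13}
$$

Suppose that $W(x^+)>\delta$, and let $S$ attain the maximum for $x^+$. For $i\in S$ and $j\notin S$, (12) gives $x_i^+-x_j^+>2\delta$. The motion during the frame and the measurement errors each change this difference by at most $\delta/2$, so $\hat x_i-\hat x_j\ge\delta$. By (11),

$$
\hat x_i-\hat x_j\le4R(n-1)/n+\delta/2\le4R.
$$

Proposition 4 thus applies to every pipe of the cut, and

$$
x^+(S)\le x(S)+\frac\lambda LC(S)T-\frac{\lambda+\varepsilon}{L}C(S)T.
$$

Dividing by $h(|S|)\le n^2/4$ proves (13).

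Initially $W\le2R/n$ by (11). By induction this holds at the start of every frame, and after finitely many frames $W\le\delta$ holds at every such instant. Consequently $\|x(t)\|_\infty\le2R(n-1)/n+\delta/4\le2R$ for all $t$, and eventually $\|x(t)\|_\infty\le(n-1)\delta+\delta/4\le\rho$. ∎

**Remark 2.** No tank runs out of hot or cold water if each setpoint is more than $2R$ away from both limits of its tank. For fixed $\lambda$ and $R/\rho$, this is possible with tanks of size $O(\bar C\bar\tau\,n^2\ln^4n)$. Peaks and temporary imbalances are also covered. If $d=d^0+\dot b$ with $b(0)=0$, then $V-b$ obeys (1) with injection $d^0$, and $b$ counts towards the measurement error.

**Remark 3.** The pressure steps may be replaced by ramps. If the inputs are arbitrary in $[0,1]$ during the first $t_0$ time units of each piece, the bound in Proposition 2 increases by at most $2Pt_0/T$. A longer frame absorbs this term.

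## IV. Optimality of the controller

We now construct networks on which no input does asymptotically better than (10). The first step bounds what a single pressure vector can achieve. For $m\ge2$ and $1\le k<m$, define

$$
a_k=\int_0^{1/2}\pi\cot(\pi x)\max\{0,1-|2mx-k|\}\,dx,\qquad b_k=\Big(1-\frac km\Big)a_k>0.
$$

Since $\pi\cot\pi x\le1/x$, we have $a_1\le2\ln2$ and $a_k\le1/(k-1)$ for $k\ge2$. Thus $a_k\le2/k$. The hat functions in the integrals sum to one on $[\frac1{2m},\frac12-\frac1{2m}]$. Therefore

$$
\sum_kkb_k\le2m,\qquad\sum_kb_k\ge\ln\cot\frac{\pi}{2m}-2=\ln m-O(1). \tag{14}
$$

**Proposition 5.** For $n\ge m$ and every $u\in[0,1]^n$,

$$
\sum_{k=1}^{m-1}b_k\sum_{i=1}^{n-k}\phi(u_{i+k}-u_i)\le n\Lambda+2m.
$$

*Proof.* Read the indices modulo $n$, and let $A_k=\frac1n\sum_{i=1}^n\phi(u_{i+k}-u_i)$. Draw two indices $I,I'$ independently and uniformly. Let $g$ be the waveform with the $2m$ steps

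$$
u_{I+1},\dots,u_{I+m},\;u_{I'+1},\dots,u_{I'+m}.
$$

Consider the $2m$ pairs of steps at cyclic lag $k<m$. Exactly $2(m-k)$ of them lie within one half, and for each of these the expected value of $\phi$ of the difference is $A_k$. Every other pair consists of two independent, identically distributed values, and contributes zero because $\phi$ is odd. Hence

$$
\mathbb E\,\Gamma_g\big(k/(2m)\big)=(1-k/m)A_k.
$$

The function $\Gamma_g$ interpolates its values at these points linearly and vanishes at $0$ and $1/2$. So (7) gives $\sum_kb_kA_k=\mathbb E\,\Lambda(g)\le\Lambda$. Multiply by $n$ and remove the terms with $i+k>n$. By (14), this changes the sum by at most $2m$. ∎

Proposition 5 does not yet limit (1), since fast inputs could exploit inertia. The next result shows that they cannot do so on many time scales at once.

**Proposition 6.** Given any input $u$, define $u^{(r)}(t)\in[0,1]^n$ for $r=0,\dots,n$ by

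$$
n^{2r}\dot u^{(r)}=u-u^{(r)},\qquad u^{(r)}(0)=0.
$$

Let $z_1,\dots,z_n$ be the normalized flows in $n$ parallel pipes from $i$ to $j$ with time constants $\tau_r=n^{2r-1}$. Then

$$
\limsup_{t\to\infty}\frac1n\sum_{r=1}^n\Big\langle\big|z_r-\phi\big(u_i^{(r)}-u_j^{(r)}\big)\big|\Big\rangle_t\le(100/n)^{1/4}.
$$

*Proof.* Write $v=u_i-u_j$, $v_r=u_i^{(r)}-u_j^{(r)}$ and $\Delta_r=v_{r-1}-v_r$. For $0<\sigma<\sigma'$ and real $\omega$,

$$
\Big|\frac1{1+\mathrm i\omega\sigma}-\frac1{1+\mathrm i\omega\sigma'}\Big|^2\le\frac1{1+\omega^2\sigma^2}-\frac1{1+\omega^2\sigma'^2},
$$

because $(\sigma'-\sigma)^2\le\sigma'^2-\sigma^2$. Over consecutive filters, the right-hand sides telescope to at most one. Apply Plancherel's theorem to $v$ truncated at time $t$. By causality,

$$
\sum_{r=1}^n\langle\Delta_r^2\rangle_t\le\langle v^2\rangle_t\le1. \tag{15}
$$

Fix $r$ and let $w=z_r-v_{r-1}/n$. Then $\tau_r\dot w=v_{r-1}-|z_r|z_r$ and $\tau_r\dot v_r=(v-v_r)/n$. The bounded function $E=\frac13|w|^3-wv_r$ therefore satisfies

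$$
\tau_r\dot E=(|w|w-v_r)(v_{r-1}-|z_r|z_r)-w(v-v_r)/n.
$$

Put $\eta_r=|z_r|z_r-v_r$. Since $|w|\le2$ and $\big||w|w-|z_r|z_r\big|\le4/n$,

$$
\tau_r\dot E\le\eta_r(\Delta_r-\eta_r)+\frac{12}n\le\frac12\Delta_r^2-\frac12\eta_r^2+\frac{12}n.
$$

Average in time and over $r$. By (15), $\frac1n\sum_r\langle\eta_r^2\rangle_t\le25/n+o(1)$ as $t\to\infty$. Finally, (3) gives $|z_r-\phi(v_r)|^4\le4\eta_r^2$, and Hölder's inequality completes the proof. ∎

**Theorem 2.** Under Assumption 1,

$$
\lim_{n\to\infty}\gamma_n\ln n=\Lambda.
$$

*Proof.* Apply Theorem 1 with $V^\star=V(0)$ and $R=\rho$ large enough. It gives $\gamma_n\ge\lambda/\ln(4\kappa^2n)$. Since $\lambda<\Lambda$ is arbitrary and $\kappa$ depends only on $\lambda$, we get $\liminf\gamma_n\ln n\ge\Lambda$.

For the converse, let $n$ be large, $m=\lfloor n/\ln n\rfloor$ and $\mathcal N=\{1,\dots,n\}$. For every $1\le k<m$ and $1\le i\le n-k$, install $n$ parallel pipes from $i+k$ to $i$. Give each the capacity $b_k/(kn)$, and give them the time constants of Proposition 6. Denote their normalized flows by $z_{i,k,r}$.

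Let $c$ be the vector of capacities. The injection $d=-\gamma\mathcal Bc$ has load at most $\gamma$. Along any solution,

$$
\frac{\mathrm d}{\mathrm dt}\sum_iiV_i=\sum_{i,k}b_k\,\frac1n\sum_{r=1}^n(\gamma-z_{i,k,r}).
$$

If $d$ is sustainable, the time average of this expression tends to zero for some input. Use Proposition 6 to replace $z_{i,k,r}$ by $\phi(u^{(r)}_{i+k}-u^{(r)}_i)$. Then apply Proposition 5 to each vector $u^{(r)}(t)$. This yields

$$
\gamma\le\frac{n\Lambda+2m}{\sum_k(n-k)b_k}+\Big(\frac{100}n\Big)^{1/4}\le\frac{\Lambda+o(1)}{\ln n},
$$

where the last step uses (14). The same bound therefore holds for $\gamma_n$. ∎

## V. Radial and planar networks

The networks of Theorem 2 are dense worst-case constructions. On radial and planar networks the logarithm can be removed if the nodes coordinate. In this section $\mathcal G$ is simple, that is, it has no parallel pipes.

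A *$(\nu,\beta)$-cover* consists of $\nu$ colorings $\chi:\mathcal N\to\mathbb Z_7$ with two properties. In each coloring, the monochromatic edges form a forest. Each edge is monochromatic in at least $\beta\nu$ colorings. Put

$$
\gamma_\circ=\frac{\sqrt6-1}{7}.
$$

Let $q^\star(t)$ be a measurable reference with $\mathcal Bq^\star+d=0$, and let $\mathbf 1^\top V^\star=\mathbf 1^\top V(0)$. The controller state $y\in\mathbb R^{\mathcal E}$ obeys $\dot y=q-q^\star$ and is initialized so that $\mathcal By(0)=V(0)-V^\star$. Then $\mathcal By=V-V^\star$ at all times.

At the start of a frame of length $T$, set $\sigma_e=1$ if $y_e\le0$, and $\sigma_e=-1$ otherwise. For each coloring $\chi$, choose labels $a_i^\chi\in\mathbb Z_7$ with $a_i^\chi-a_j^\chi=\sigma_e$ on every monochromatic pipe $e$ from $i$ to $j$. This is possible on a forest. Divide the frame into $49\nu$ equal slots, indexed by $\chi$ and $(s,s')\in\mathbb Z_7^2$, and apply

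$$
u_i=\tfrac16\big[a_i^\chi+s+s'\chi(i)\big]_7. \tag{16}
$$

**Theorem 3.** Let $\mathcal G$ have a $(\nu,\beta)$-cover. Suppose that $0\le\gamma<\beta\gamma_\circ$, that $|q_e^\star(t)|\le\gamma c_e$ for all $e$ and $t$, and that

$$
T>\frac{196\,\nu\bar\tau}{(\beta\gamma_\circ-\gamma)^2}.
$$

Under (16), $|y_e(t)|\le\max\{|y_e(0)|,2c_eT\}+c_eT$ for all $t$. After a finite time,

$$
|y_e(t)|\le3c_eT,\qquad|V_i(t)-V_i^\star|\le3T\,C(\{i\}).
$$

*Proof.* Fix a coloring and a pipe $e$ from $i$ to $j$. If $e$ is monochromatic, then $\sigma_e(u_i-u_j)$ equals $1/6$ in six sevenths of the slots of this coloring and $-1$ in the others. The mean of $\sigma_e\phi(u_i-u_j)$ over these slots is thus $\gamma_\circ$. Otherwise, $(6u_i,6u_j)$ runs once through $\{0,\dots,6\}^2$, and the mean is zero.

By Proposition 2, the increment of $y_e$ over a frame satisfies

$$
\sigma_e(y_e^+-y_e)\ge c_eT\Big(\beta\gamma_\circ-\gamma-2\sqrt{49\nu\bar\tau/T}\Big)>0.
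$$

Also $|\dot y_e|\le2c_e$. At the frame boundaries, $|y_e|$ therefore decreases by at least a fixed amount per frame until it is at most $2c_eT$, and then retains this bound. Every instant lies within $T/2$ of a frame boundary, which gives the bounds on $y_e(t)$. The volume bound follows from $V-V^\star=\mathcal By$. ∎

**Corollary 1.** A constant injection is sustainable in each of the following cases:

(i) $\mathcal G$ is a tree and $\ell(d)<\gamma_\circ$;

(ii) $\mathcal G$ is simple and planar and $\ell(d)<\gamma_\circ/5$;

(iii) $\mathcal G$ arises from a connected graph by replacing each edge with a path of at least $h\ge3$ pipes, and $\ell(d)<(1-2/h)\gamma_\circ$.

The best threshold valid for all trees lies between $\gamma_\circ>0.20706$ and $(\sqrt2-1)/2<0.20711$.

*Proof.* Gale's theorem provides $q^\star$, so it suffices to exhibit covers.

(i) Use a single constant coloring.

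(ii) By Borodin's theorem [18], a simple planar graph has a proper coloring by $\mathbb Z_5$ in which any two color classes induce a forest. For each $k\in\mathbb Z_5$, form a new coloring by merging every color $a$ with $k-a$. Its monochromatic edges form a forest. An edge with end colors $a,a'$ is monochromatic for $k=a+a'$. This is a $(5,1/5)$-cover.

(iii) Number $h$ pipes of each path by $\mathbb Z_h$. In coloring $k$, give color $1$ to the nodes of each path that lie between its pipes $k$ and $k+1$, and color $0$ to all other nodes. Exactly these two pipes of each path are not monochromatic. This is an $(h,1-2/h)$-cover.

The upper bound for trees follows from (5) as $n\to\infty$. ∎

**Remark 4.** The reference $q^\star$ may include circulations. Within the bound of Theorem 3, mean loop flows can thus be assigned without the pump per loop used in [4]. On a tree, $y$ is determined by $V-V^\star$, so neither flows nor demands need to be measured.

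## VI. Numerical example

All values below come from closed-form bounds. Take a line of $100$ pipes with $J_e=10^7$, $\theta_e=8\times10^5$ and $H=2\times10^5$ in SI units. Then $c_e=0.5\ \mathrm{m^3/s}$ and $\tau_e=25\ \mathrm s$. By Proposition 1, constant flows deliver at most $0.05\ \mathrm{m^3/s}$ from end to end, and no input delivers more than $0.11\ \mathrm{m^3/s}$.

Apply $u_i=[k-i]_7/6$ during the $k$th slot of $600$ s. The period map of (2) sends $[-1,1/\sqrt6]$ into itself. Hence there is a periodic solution in which all pipes carry time shifts of one flow. During the reverse slot, $z_e\ge-1$. During the six forward slots, the shortfall caused by inertia is

$$
\int\Big(\frac1{\sqrt6}-z_e\Big)dt\le\tau_e\int_{-1}^{1/\sqrt6}\frac{1/\sqrt6-z}{1/6-|z|z}\,dz=\tau_e\Big(\arctan\sqrt6+\tfrac12\ln7+\ln2\Big)<2.85\,\tau_e.
$$

The mean normalized flow is therefore at least $\gamma_\circ-2.85\cdot25/4200>0.19$. The line delivers more than $0.095\ \mathrm{m^3/s}$, which is $1.9$ times its limit at constant flows.

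The mean pressure difference across each pipe is zero, so the inequality used for (5) bounds the mean normalized flow by $0.208$. The integrated deviation of a pipe flow from its mean thus varies by at most $0.5\,(1.208\cdot600+2.85\cdot25)<400\ \mathrm{m^3}$. Each tank volume varies by less than $800\ \mathrm{m^3}$, within the $1000\ \mathrm{m^3}$ capacity used in [4].

The gain costs energy. Neglecting inertia, this schedule dissipates $(1+1/\sqrt6)/(7\gamma_\circ^3)\approx23$ times the power of a constant flow of the same mean driven by booster pumps.

## VII. Conclusions

For DH systems with reversible flows and a sufficiently large tank at every node, oscillating pressures raise the guaranteed fraction of the min-cut bound from $(n-1)^{-1/2}$ to $(\Lambda+o(1))/\ln n$. In this worst-case asymptotic sense, nothing is lost by using only local tank levels and a common clock. On trees and simple planar networks, coordination gives a fraction that does not decrease with network size.

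The model omits junctions without tanks, pipe elasticity and temperature dynamics. Extending the theorem to these cases remains open, as do the exact value of $\Lambda$, the smallest tanks that suffice without communication, and the trade-off between capacity and pumping energy.
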